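# Weight Sharing in Linear Neural Networks: Equivariance or NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight-sharing pattern is a linear space of matrices. We fix a pattern, let the number of channels grow, and minimize the squared-error loss over the matrices of bounded rank that follow the pattern. For certain patterns defined by permutation groups, Kohn, Sattelberger and Shahverdi reduced this problem to the Eckart–Young theorem. We determine its complexity for every pattern. It is solvable in polynomial time if the pattern is the space of all equivariant maps for a finite group acting orthogonally on the outputs. In every other case it is strongly NP-hard, and the loss can have exponentially many local minima. We prove the analogous dichotomy for structured low-rank approximation, for every fixed linear block structure and every inner product on it. Both results rest on one hardness theorem: linear optimization over the invariant subspaces of a fixed matrix algebra, acting on many channels, is NP-hard whenever the algebra is not closed under transposition.

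## 1 Introduction

Many neural networks share weights. Sometimes the sharing expresses a symmetry, as for cyclic convolutions with full-size filters. Often it does not: zero padding, short filters, causal masks and graph filters impose linear constraints that typically come from no group. It is natural to ask whether symmetry gives a computational advantage over other kinds of weight sharing.

We answer this question for linear networks with a bottleneck. A *pattern* is a linear subspace $\mathcal L\subset\mathbb R^{m\times n}$. With $p$ output channels and $q$ input channels, it defines the space $\mathcal L_{p\times q}$ of $p\times q$ block matrices all of whose blocks lie in $\mathcal L$. Up to reordering rows and columns, each free weight of $\mathcal L$ is replaced by a $p\times q$ matrix. The variety
$$\mathcal L_{r,p\times q}=\{M\in\mathcal L_{p\times q}\mid \operatorname{rank}M\le r\}$$
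consists of the functions that follow the pattern and are computed by a linear network with a bottleneck of width $r$.

Kohn, Sattelberger and Shahverdi [KSS] studied such varieties for invariance under permutation groups and for equivariance under cyclic permutation groups. They minimized the squared-error loss on them by singular value decompositions. They stressed that this method is particular to their varieties, and introduced the squared-error degree to measure the difficulty of the general case. This leaves open which other patterns admit an efficient method of any kind.

**Main results.** Unless P = NP, only group symmetries do. Call $\mathcal L$ *equivariant* if it is the space of all equivariant maps for a finite group that acts linearly on the inputs and orthogonally on the outputs. Theorem 2.2 states that minimizing the squared-error loss on $\mathcal L_{r,p\times q}$ takes polynomial time if $\mathcal L$ is equivariant, and is strongly NP-hard for every other $\mathcal L$.

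Theorem 2.3 gives the corresponding classification for the nearest-point problem, with any inner product on $\mathcal L$. Up to base changes on both sides, the only tractable cases are equivariant patterns with the Frobenius norm.

For square patterns containing the identity, the criterion is easy to check: $\mathcal L$ must be closed under products and transposition (Corollary 5.6). We also obtain a statement free of complexity assumptions. For every non-equivariant pattern, the number of local minima can be exponential in the number of channels (Corollary 5.5).

**Related work.** Unstructured linear networks go back to Baldi and Hornik [BH], and invariant ones are studied further in [DM]. The algorithmic half of our theorems extends [KSS, Sections 3.2 and 4.2] by standard representation theory. Our contribution is the converse.

Structured low-rank approximation is surveyed in [CFP, Ma]. Its algebraic degree is computed for several structures in [OSS, KST]. NP-hardness is known for weighted low-rank approximation [GG] and for rank minimization in affine spaces [BFS]. In these reductions, the weights or the space depend on the instance and encode it. Here they are fixed, and only the target and the dimensions vary. For weight matrices with few distinct rows and columns, [RSW] gives approximation algorithms that are exponential in the rank. Quadratic optimization on Grassmannians is NP-hard by [LLY], and the training of linear networks whose architecture is part of the input is studied in [BGR]. We know of no earlier classification that covers all patterns.

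Three ideas are adapted from other fields. Recovering the symmetries of a fixed template from a single instance resembles the indicator problem of constraint satisfaction [JCG]. Identity (4.2) is the moment map computation for quiver representations [Ki]. Creating interactions by second-order perturbation is a standard device in Hamiltonian complexity [KKR, CM].

**Notation.** We write $V=\mathbb R^n$ and $W=\mathbb R^m$, so that elements of $\mathcal L_{p\times q}$ are maps $V^q\to W^p$. Groups and algebras act diagonally on such powers, and algebras contain the identity $\mathrm{Id}$. For maps between Euclidean spaces, $^\top$ is the adjoint, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Projections are orthogonal, and $[N]=\{1,\dots,N\}$.

**Outline.** Section 2 contains examples, the main statements and preliminaries. Section 3 gives the algorithm. Section 4 proves hardness for invariant subspaces, and Section 5 transfers it to patterns. Section 6 lists open questions.

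## 2 Warm-up and preliminaries

### 2.1 Warm-up examples

Convolutions on two pixels, with cyclic padding and with zero padding, have the forms
$$\begin{pmatrix}A&B\\B&A\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}A&B\\C&A\end{pmatrix},\qquad A,B,C\in\mathbb R^{p\times q}.$$
Orthogonal base changes turn the first matrix into $(A+B)\oplus(A-B)$. A nearest point of rank at most $r$ is therefore found from two singular value decompositions. For the second pattern, the same problem will turn out to be NP-hard.

The source of hardness is a mismatch between inner products. The minimizers of one Rayleigh quotient form a connected set of lines. Now let $\Delta$ be an $N\times N$ diagonal matrix with distinct positive entries, and combine two quotients with different denominators. By Cauchy–Schwarz,
$$\frac{x^\top\Delta^2x}{x^\top\Delta x}-\frac{x^\top\Delta x}{x^\top x}\ \ge\ 0,$$
with equality exactly on the $N$ coordinate axes. So the minimizers form a discrete set. In Section 4 we produce one isolated minimizer for each half-size subset of $[N]$, and perturb their values so that they count the edges of a cut.

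### 2.2 Squared-error loss and Euclidean distance minimization

Fix a pattern $\mathcal L$. The problem $\mathrm{SE}(\mathcal L)$ takes $p,q,r$ and rational data matrices $X,Y$, and asks for
$$\inf\{\|MX-Y\|^2\mid M\in\mathcal L_{r,p\times q}\}.$$

Now fix also an inner product $(\cdot,\cdot)$ on $\mathcal L$, with norm $|\cdot|$. Extend it to $\mathcal L_{p\times q}$ by summing over the blocks. The problem $\mathrm{ED}(\mathcal L,|\cdot|)$ takes $p,q,r$ and $U\in\mathcal L_{p\times q}$, given by rational coordinates in a fixed basis of $\mathcal L$, and asks for
$$\min\{|M-U|^2\mid M\in\mathcal L_{r,p\times q}\}.$$

We assume that $\mathcal L$, its basis and the inner product are defined over the real algebraic numbers. We call a problem *tractable* if its value can be computed within $2^{-k}$ in time polynomial in $k$ and the input length. We call it *strongly NP-hard* if computing its value within $1$ is NP-hard for integer inputs written in unary.

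**Definition 2.1.** The pattern $\mathcal L$ is *equivariant* if $\mathcal L=\operatorname{Hom}_G(V,W)$ for a finite group $G$ acting linearly on $V$ and orthogonally on $W$. The pair $(\mathcal L,|\cdot|)$ is an *Eckart–Young pair* if there are $S\in\mathrm{GL}(W)$ and $T\in\mathrm{GL}(V)$ such that $S\mathcal L$ is equivariant and $|M|=\|SMT\|$ for all $M\in\mathcal L$.

**Theorem 2.2.** *If $\mathcal L$ is equivariant, then $\mathrm{SE}(\mathcal L)$ is tractable. Otherwise it is strongly NP-hard.*

**Theorem 2.3.** *If $(\mathcal L,|\cdot|)$ is an Eckart–Young pair, then $\mathrm{ED}(\mathcal L,|\cdot|)$ is tractable. Otherwise it is strongly NP-hard.*

The proofs use auxiliary objects that depend only on the pattern and the inner product, such as representations, subspaces and linear maps. Once the dimensions and the abstract group are given, these are specified by first-order conditions. By the Tarski–Seidenberg principle, we may and do choose them with real algebraic coordinates.

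### 2.3 Algebras closed under transposition

We use the following standard consequences of the structure theory of real semisimple algebras.

**Fact 2.4.**

1. *An algebra of real matrices that is closed under transposition is spanned by a finite group of orthogonal matrices.*
2. *The span of a finite matrix group is semisimple and equals its double commutant. Its commutant is semisimple too.*
3. *Let $V$ and $W$ be representations of a finite group $G$ in which the same irreducibles occur, and put $\mathcal A=\operatorname{End}_G(W)$. A left $\mathcal A$-submodule of $\operatorname{Hom}_G(V,W)$ with zero common kernel is the whole space. Every $\mathcal A$-linear endomorphism of $\operatorname{Hom}_G(V,W)$ is right multiplication by a unique element of $\operatorname{End}_G(V)$.*

For (1), the algebra is a product of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$, with transposition corresponding to conjugate transposition. Take the monomial matrices whose nonzero entries are among $\pm1,\pm i,\pm j,\pm k$. For (3), write $\operatorname{Hom}_G(V,W)=\bigoplus_j D_j^{m_j\times n_j}$ and $\mathcal A=\prod_jD_j^{m_j\times m_j}$ with division algebras $D_j$. A submodule is obtained by restricting the rows in each summand to a subspace.

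By (1), allowing compact groups in Definition 2.1 gives no further patterns.

A pattern is *reduced* if its matrices have zero common kernel and their images span $W$. In general, let $V_0$ be the common kernel and $W_1$ the span of the images. The *reduced part* $\mathcal L^\circ$ is $\mathcal L$ viewed inside $\operatorname{Hom}(V_0^\perp,W_1)$. It has the same distance problem as $\mathcal L$.

**Lemma 2.5.** *If $\mathcal L^\circ$ is equivariant, then so is $\mathcal L$. If $(\mathcal L^\circ,|\cdot|)$ is an Eckart–Young pair, then so is $(\mathcal L,|\cdot|)$.*

*Proof.* Extend the action of $G$, and the maps $S$ and $T$, by the identity. Add two factors $\mathbb Z/2$ to $G$. One acts by a sign on $V_0$ only, and the other by a sign on $W_1^\perp$ only. ∎

The zero pattern is equivariant for the same reason, and we exclude it from now on.

## 3 Loss minimization for equivariant patterns

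**Proposition 3.1.** *The tractability assertions of Theorems 2.2 and 2.3 hold.*

*Proof.* Let $\mathcal L=\operatorname{Hom}_G(V,W)$, so that $\mathcal L_{p\times q}=\operatorname{Hom}_G(V^q,W^p)$. After a base change of $V$, which we absorb into $X$, the group acts orthogonally on both sides. Put
$$\Sigma=\frac1{\#G}\sum_{g\in G}gXX^\top g^\top,\qquad U=\Big(\frac1{\#G}\sum_{g\in G}gYX^\top g^\top\Big)\Sigma^+,\qquad C=U\Sigma U^\top,$$
where $\Sigma^+$ is the pseudoinverse. All three maps are equivariant. For equivariant $M$, averaging $\|MgX-gY\|^2=\|MX-Y\|^2$ over $G$ gives
$$\|MX-Y\|^2=\|Y\|^2-\operatorname{tr}C+\|(M-U)\Sigma^{1/2}\|^2.$$
Suppose that the image of $M$ lies in an invariant subspace with projection $P$. Then the last term is at least $\operatorname{tr}(C(\mathrm{Id}-P))$, with equality for $M=PU$. So the optimal value is $\|Y\|^2-\max\operatorname{tr}(CP)$, where the maximum runs over invariant subspaces of dimension at most $r$.

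Let $h_1,\dots,h_\ell$ be the dimensions of the distinct irreducibles in $W$. Consider the invariant subspaces that contain them with multiplicities $r_1,\dots,r_\ell$. The $j$-th isotypic component contributes at most the sum of the $h_jr_j$ largest eigenvalues of $C$ on that component. This bound is attained, because the eigenspaces of $C$ are invariant. There are at most $(r+1)^\ell$ multiplicity vectors to compare, and $\ell$ is fixed. The matrix $C$ has entries in a fixed number field and can be computed exactly in polynomial time. Its eigenvalues can be approximated in polynomial time.

For an Eckart–Young pair, the distance problem is an instance of $\mathrm{SE}(S\mathcal L)$ with $X=T\oplus\dots\oplus T$ and data in a fixed number field. The same algorithm applies. ∎

## 4 Optimization over invariant subspaces

Fix a Euclidean space $H$ and an algebra $\mathcal B\subset\operatorname{End}(H)$ with basis $\beta_1=\mathrm{Id},\beta_2,\dots,\beta_e$. In this section, every module is a finite-dimensional $\mathcal B$-module with an inner product. The *defect* of a projection $P$ on a module is
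$$\operatorname{def}(P)=\Big(\sum_i\|(\mathrm{Id}-P)\beta_iP\|^2\Big)^{1/2}.$$
It vanishes exactly when $P$ projects onto a submodule.

Let $\Gamma$ be a graph on $[N]$, with $N$ even, and let $0\le b\le N^2$ be an integer. A *bisection* is a subset $I\subset[N]$ of size $N/2$, and $\operatorname{cut}(I)$ is the number of edges leaving it. Deciding whether some bisection has $\operatorname{cut}(I)\ge b$ is NP-complete. This follows from the unweighted maximum cut problem [GJS] by adding isolated vertices.

We write $\mathrm{poly}$ for any bound of the form $N^{C}$ with $C$ depending only on the fixed data. Within a proof, such bounds do not depend on the small or large parameter that is chosen at its end.

**Definition 4.1.** An *encoding* of $(\Gamma,b)$ in a module $F$ consists of a symmetric operator $B$ on $F$, the dimension $\kappa$ of some submodule, and numbers $c\in\mathbb R$ and $\delta\in(0,1]$, with the following properties.

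- **(E1)** If some bisection has $\operatorname{cut}(I)\ge b$, then $\operatorname{tr}(BP)\le c$ for the projection $P$ onto some submodule of dimension $\kappa$.
- **(E2)** If some projection $P$ of rank $\kappa$ has $\operatorname{def}(P)\le\delta$ and $\operatorname{tr}(BP)<c+\delta$, then some bisection has $\operatorname{cut}(I)\ge b$.

We require $\|B\|,|c|,1/\delta\le\mathrm{poly}$. We also require that the encoding can be computed in polynomial time to any prescribed inverse polynomial accuracy.

**Theorem 4.2.** *If $\mathcal B$ is not closed under adjoints, then every $(\Gamma,b)$ has an encoding in $H^p$ with $p=O(N)$.*

We assume this hypothesis on $\mathcal B$ for the rest of the section.

### 4.1 A one-parameter family of modules

For submodules $K_0\subset K_1\subset H^p$, we give $K_1/K_0$ the inner product of $K_1\cap K_0^\perp$. A module is *admissible* if it is isometrically isomorphic to such a subquotient. Orthogonal sums, submodules and quotients of admissible modules are admissible.

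A submodule is *reducing* if its orthogonal complement is a submodule. A nonzero module is *orthogonally indecomposable* if its only reducing submodules are zero and itself.

**Lemma 4.3.** *There is a homomorphism $\varphi\colon F\to F'$ of admissible modules with the following property. For $s\in[0,1]$, let $F_s$ be $F$ with the squared norm $\|y\|^2+s\|\varphi y\|^2$. Then the modules $F_s$ are admissible and orthogonally indecomposable, and no two of them are isometrically isomorphic.*

*Proof.* For any $\varphi$, the embedding $y\mapsto(y,\sqrt s\,\varphi y)$ shows that $F_s$ is admissible.

*Case 1: some simple module $F$ carries two admissible inner products that are not proportional.* The algebra $D=\operatorname{End}_{\mathcal B}(F)$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. Sum the pullbacks of an admissible inner product under the standard basis of $D$. The result $g$ is admissible, and every element of $D$ is a multiple of a $g$-isometry. One of the two given inner products, say $g'$, is not proportional to $g$. Let $\varphi$ be the identity map $(F,g)\to(F,g')$.

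Each $F_s$ is simple, hence orthogonally indecomposable. Let $\lambda_-<\lambda_+$ be the extreme eigenvalues of $g'$ relative to $g$. An isometric isomorphism $F_s\to F_{s'}$ lies in $D$, so $g+sg'$ and $g+s'g'$ have the same condition number relative to $g$. Since $(1+s\lambda_+)/(1+s\lambda_-)$ is strictly increasing, $s=s'$.

*Case 2: every isomorphism between simple admissible modules is a multiple of an isometry.* The module $\operatorname{End}(H)\cong H^{\dim H}$ is admissible. Its submodule $\mathcal B$ is not reducing, since otherwise $\beta^\top\cdot\mathrm{Id}\in\mathcal B$ for all $\beta\in\mathcal B$. Choose an admissible module $F$ of least dimension that has a non-reducing submodule $K$. With respect to $F=K\oplus K^\perp$, write
$$\beta_i=\begin{pmatrix}\beta_i'&\omega_i\\0&\beta_i''\end{pmatrix},$$
where some $\omega_i$ is nonzero.

We claim that $K$ and $F/K$ are simple. If $K$ is not, then by minimality it is an orthogonal sum of nonzero submodules $K'$ and $K''$. Minimality applied to $F/K'$ and $F/K''$ shows that both components of every $\omega_i$ vanish, a contradiction. If $F/K$ is not simple, it is likewise an orthogonal sum of two nonzero submodules. Minimality applied to their preimages in $F$ shows that every $\omega_i$ vanishes on both summands, again a contradiction.

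Let $\varphi\colon F\to F/K$ be the quotient map. In orthonormal coordinates, passing from $F$ to $F_s$ keeps $\beta_i'$ and $\beta_i''$ and divides $\omega_i$ by $\sqrt{1+s}$. So $K$ is not reducing in $F_s$. Moreover, the isometry invariant $\sum_i\|\beta_i\|^2$ of $F_s$ is strictly decreasing in $s$.

Finally, suppose that $F_s$ is an orthogonal sum of two nonzero submodules. Both are simple, because $F$ has length two, and neither equals $K$. Hence $K$ is the graph of an isomorphism $\psi$ between them. By assumption, $\psi^\top$ is a multiple of $\psi^{-1}$, so it is a homomorphism. Then $K^\perp=\{(-\psi^\top y,y)\}$ is a submodule, a contradiction. ∎

### 4.2 Encoding bisections

Fix the family of Lemma 4.3, identify $F=\mathbb R^h$ isometrically, and put $R_s=(\mathrm{Id}+s\varphi^\top\varphi)^{1/2}$. Then $F_s$ is the standard Euclidean space $\mathbb R^h$ with the action $\beta_i(s)=R_s\beta_iR_s^{-1}$. For $Z\in\mathbb R^{h\times h}$, define
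$$f_{s',s}(Z)=\sum_i\Big(\|\beta_i(s')Z-Z\beta_i(s)\|^2+\|\beta_i(s')^\top Z-Z\beta_i(s)^\top\|^2\Big).$$

**Lemma 4.4.** *There are constants $c_0,\alpha>0$ such that, for all $s,s'\in[0,1]$,*

1. *$f_{s',s}(Z)\ge c_0|s-s'|^\alpha\|Z\|^2$ for every $Z$;*
2. *$f_{s,s}(Z)\ge c_0\|Z\|^2$ for every symmetric $Z$ of trace zero.*

*Proof.* The eigenspaces of a symmetric module endomorphism of $F_s$ are reducing, so such an endomorphism is scalar. Compactness gives (2).

If $f_{s',s}(Z)=0$ with $Z\neq0$, then $Z^\top Z$ is a symmetric module endomorphism. Hence $Z$ is a multiple of an isometric isomorphism, and $s=s'$. So the continuous semialgebraic function $\min_{\|Z\|=1}f_{s',s}(Z)$ on $[0,1]^2$ vanishes only where $s-s'$ does. Now (1) is Łojasiewicz's inequality [BCR, Corollary 2.6.7]: for continuous semialgebraic functions $u,v$ on a compact semialgebraic set with $u^{-1}(0)\subset v^{-1}(0)$, one has $|u|\ge c_0|v|^\alpha$ for some $c_0,\alpha>0$. ∎

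**Proposition 4.5.** *Every $(\Gamma,b)$ has an encoding in the orthogonal sum $F^{(N)}=\bigoplus_{j=1}^NF_{j/N}$.*

*Proof.* We abbreviate the index $j/N$ to $j$. For $I\subset[N]$, let $P_I$ be the projection onto $F_I=\bigoplus_{j\in I}F_j$. Put $\kappa=hN/2$.

*Step 1: a linear function that singles out the $P_I$.* Let $\eta(P)$ be the distance from a projection $P$ to the space of operators that act by a scalar on each $F_j$. In terms of the blocks of $P$, we have $\sum_i\|[\beta_i,P]\|^2=\frac12\sum_{j,k}f_{k,j}(P_{kj})$. Lemma 4.4 therefore gives
$$\eta(P)^2\le\mathrm{poly}\cdot\sum_i\|[\beta_i,P]\|^2.\tag{4.1}$$
On $F^{(N)}$, let $\Theta=\sum_i(\beta_i\beta_i^\top-\beta_i^\top\beta_i)$. Then
$$\operatorname{tr}(\Theta P)=\sum_i\Big(\|P\beta_i(\mathrm{Id}-P)\|^2-\|(\mathrm{Id}-P)\beta_iP\|^2\Big)=\sum_i\|[\beta_i,P]\|^2-2\operatorname{def}(P)^2.\tag{4.2}$$

*Step 2: the perturbation.* For $j\ne k$ and a matrix $C_{kj}\in\mathbb R^{h\times h}$, put
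$$\gamma_{kj}=-\min\big\{f_{k,j}(Z)+2\langle C_{kj},Z\rangle\ \big|\ Z\in\operatorname{Hom}_{\mathcal B}(F_j,F_k)\big\}.$$
By Lemma 4.4, this is a nonnegative quadratic form in $C_{kj}$, and the minimizer has norm at most $\mathrm{poly}\cdot\|C_{kj}\|$. The matrix $Z_0=R_kR_j^{-1}$ is a homomorphism. For $C_{kj}=Z_0$, testing multiples of $Z_0$ gives $\gamma_{kj}\ge\|Z_0\|^4/f_{k,j}(Z_0)$, which is bounded below by a positive constant.

For each edge $\{j,k\}$ with $j<k$, set $C_{kj}=\theta R_kR_j^{-1}$ and $C_{jk}=C_{kj}^\top$, where $\theta>0$ is chosen so that
$$\gamma_{kj}+\gamma_{jk}=2.$$
Then $\theta=O(1)$. All other blocks of the symmetric operator $C$ are zero, including the diagonal blocks. Put $d_j=\sum_{k\sim j}(\gamma_{kj}-1)$, summing over the neighbours of $j$, and let $D$ act on $F_j$ by the scalar $d_j/h$. An edge inside $I$ contributes zero to $\sum_{j\in I}d_j$. Hence
$$\sum_{j\in I}d_j-\sum_{j\in I,\,k\notin I}\gamma_{kj}=-\operatorname{cut}(I).\tag{4.3}$$
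For a small $\varepsilon>0$, define
$$B=\Theta+\varepsilon C+\varepsilon^2D,\qquad c=-\varepsilon^2\big(b-\tfrac13\big),\qquad\delta=\varepsilon^3.$$

*Step 3: expansion near $P_I$.* Let $I$ be a bisection and $Z\colon F_I\to F_I^\perp$ a linear map with $\|Z\|\le1$, extended by zero. The projection onto its graph is $P(Z)=P_I+Z+Z^\top+O(\|Z\|^2)$.

If $Z$ is a homomorphism, then $\operatorname{def}(P(Z))=0$ and $[\beta_i,P(Z)]=[\beta_i,Z^\top]+O(\|Z\|^2)$. If also $\|Z\|\le\mathrm{poly}\cdot\varepsilon$, then (4.2) yields
$$\operatorname{tr}(BP(Z))=\sum_{j\in I,\,k\notin I}\Big(f_{k,j}(Z_{kj})+2\varepsilon\langle C_{kj},Z_{kj}\rangle\Big)+\varepsilon^2\sum_{j\in I}d_j\ \pm\ \mathrm{poly}\cdot\varepsilon^3.\tag{4.4}$$
The blocks of a homomorphism can be chosen independently. By (4.3), the minimum of the main term of (4.4) over all homomorphisms is $-\varepsilon^2\operatorname{cut}(I)$. It is attained with $\|Z\|\le\mathrm{poly}\cdot\varepsilon$. This proves (E1) for small $\varepsilon$.

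*Step 4: proof of (E2).* Let $P$ be as in (E2), and write $\eta=\eta(P)$. Since the diagonal blocks of $C$ vanish, $|\operatorname{tr}(CP)|\le\|C\|\eta$. As $c+\delta\le2\varepsilon^2$, equations (4.1) and (4.2) give
$$\eta^2\le\mathrm{poly}\cdot(\varepsilon\eta+\varepsilon^2),\qquad\text{so}\qquad\eta\le\mathrm{poly}\cdot\varepsilon.$$
The nearest blockwise scalar operator has its eigenvalues within $\eta$ of those of $P$. Rounding them to $0$ or $1$ gives a bisection $I$ with
$$\|P-P_I\|\le\mathrm{poly}\cdot\varepsilon.\tag{4.5}$$
Thus $P=P(Z')$ for a linear map $Z'\colon F_I\to F_I^\perp$ with $\|Z'\|\le\mathrm{poly}\cdot\varepsilon$. For $y\in F_I$,
$$(\mathrm{Id}-P)\beta_i(y+Z'y)=(\mathrm{Id}-P)[\beta_i,Z']y.$$
Here $[\beta_i,Z']y$ lies in $F_I^\perp$, where $\mathrm{Id}-P$ shrinks lengths by at most a factor of two. Therefore $\|[\beta_i,Z']\|\le\mathrm{poly}\cdot\varepsilon^3$.

So each matrix $R_k^{-1}Z'_{kj}R_j$ satisfies the fixed linear system defining $\operatorname{End}_{\mathcal B}(F)$ up to an error of $\mathrm{poly}\cdot\varepsilon^3$. It follows that there is a homomorphism $Z$ with $\|Z-Z'\|\le\mathrm{poly}\cdot\varepsilon^3$. By Step 3,
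$$-\varepsilon^2\operatorname{cut}(I)-\mathrm{poly}\cdot\varepsilon^3\ \le\ \operatorname{tr}(BP)\ <\ -\varepsilon^2\big(b-\tfrac13\big)+\varepsilon^3.$$
For small $\varepsilon$, this forces $\operatorname{cut}(I)\ge b$.

All smallness conditions hold when $\varepsilon$ is a suitable fixed negative power of $N$. The entries of $B$ are obtained from fixed algebraic numbers by arithmetic, square roots and inversions of matrices of fixed size and polynomial condition number. So they can be approximated as required. ∎

### 4.3 Passing from a subquotient to $H^p$

*Proof of Theorem 4.2.* Realize $F$ and $F'$ as fixed subquotients. The embeddings from Lemma 4.3 give an explicit identification $F^{(N)}=K_1\cap K_0^\perp$, with submodules $K_0\subset K_1\subset H^p$ and $p=O(N)$. Let $\Pi_0,\Pi_1,\Pi_2$ be the projections onto $K_0$, $F^{(N)}$ and $K_1^\perp$. Take the encoding of Proposition 4.5, extend $B$ by zero, and put
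$$\tilde B=B+\tau^2(\Pi_2-\Pi_0),\quad\tilde\kappa=\kappa+\dim K_0,\quad\tilde c=c-\tau^2\dim K_0,\quad\tilde\delta=\delta/2$$
for a large $\tau$. If $P$ satisfies (E1) in $F^{(N)}$, then $\Pi_0+P$ satisfies (E1) in $H^p$.

Let $\tilde P$ satisfy the hypothesis of (E2) in $H^p$. Then
$$\operatorname{tr}(B\tilde P)+\tau^2\big(\|\Pi_2\tilde P\|^2+\|\Pi_0(\mathrm{Id}-\tilde P)\|^2\big)<c+\delta/2.$$
Both norms are therefore at most $\mathrm{poly}/\tau$, and $\tilde P$ is within $\mathrm{poly}/\tau$ of $\Pi_0+\Pi_1\tilde P\Pi_1$. Rounding the eigenvalues of $\Pi_1\tilde P\Pi_1$ gives a projection $P$ of rank $\kappa$ on $F^{(N)}$ with
$$\|\tilde P-\Pi_0-P\|\le\mathrm{poly}/\tau.\tag{4.6}$$
The defect of $P$ in $F^{(N)}$ is at most that of $\Pi_0+P$ in $H^p$, hence at most $\delta/2+\mathrm{poly}/\tau$. Also $\operatorname{tr}(BP)<c+\delta/2+\mathrm{poly}/\tau$. If $\tau$ is a large fixed power of $N$, then (E2) in $F^{(N)}$ applies to $P$. ∎

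## 5 Hardness for all other patterns

In Sections 5.1–5.3, the pattern $\mathcal L$ is reduced, and $E_1,\dots,E_d$ is an orthonormal basis for $(\cdot,\cdot)$. Base changes of $V$ and $W$, with the norm $|\cdot|$ carried along, affect neither the distance problem nor the property of being an Eckart–Young pair. So we may assume that
$$\sum_iE_iE_i^\top=\mathrm{Id}.\tag{5.1}$$

### 5.1 The symmetry algebra of a pattern

Define the algebra
$$\mathcal E=\{(a_V,a_W)\in\operatorname{End}(V)\times\operatorname{End}(W)\mid Ma_V=a_WM\text{ for all }M\in\mathcal L\}.$$
Since $\mathcal L$ is reduced, $a_W$ determines $a_V$. We regard $\mathcal E$ as a subalgebra of $\operatorname{End}(W)$ that also acts on $V$. Every element of $\mathcal L_{p\times q}$ is $\mathcal E$-linear.

Identify $\mathbb R^{m\times n}$ with $W^n$ through its columns, and let $\mathcal B\subset\operatorname{End}(W^n)$ be the algebra of $n\times n$ matrices over $\mathcal E$. The $\mathcal B$-submodules of $(W^n)^p=\mathbb R^{mp\times n}$ are the spaces $\Lambda^n$ of matrices whose columns lie in an $\mathcal E$-submodule $\Lambda\subset W^p$.

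Fix a rational number $t\ge0$ and put $\nu=n^2+1$. Let $J\colon\mathbb R^n\to V^\nu$ be the block column whose blocks are the $n^2$ matrix units $e_ke_j^\top$ and the matrix $\sqrt t\,\mathrm{Id}$. Consider the evaluation map
$$\operatorname{ev}\colon\mathcal L_{1\times\nu}\to\mathbb R^{m\times n},\qquad M\mapsto MJ.$$
Take its adjoint with respect to $(\cdot,\cdot)$ and the Frobenius inner product. By (5.1),
$$\operatorname{ev}\operatorname{ev}^\top=\mathrm{Id}+tQ,\qquad\text{where}\quad Q(Z)=\sum_i\langle Z,E_i\rangle E_i.$$
So $\operatorname{ev}$ is surjective, and the quotient norm on its image has square $\langle Z,(\mathrm{Id}+tQ)^{-1}Z\rangle$. Let $H_t$ be the $\mathcal B$-module $\mathbb R^{m\times n}$ with this norm. The map $\operatorname{ev}\colon\mathcal L_{1\times\nu}\to H_t$ does not increase norms and has a linear isometric right inverse.

Let $\Delta\in\mathcal L_{f\times\nu}$ be a fixed matrix whose $f$ block rows span $\ker(\operatorname{ev})$.

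**Lemma 5.1.** *The kernel of $\Delta$ is $V'=\{\sum_ja_jJe_j\mid a_1,\dots,a_n\in\mathcal E\}\subset V^\nu$.*

*Proof.* If $MJ=0$, then $M$ vanishes on $V'$ by $\mathcal E$-linearity.

Conversely, let $\Delta z=0$. Then the linear map $M\mapsto Mz$ factors through $\operatorname{ev}$. So there are $b_j\in\operatorname{End}(W)$ with
$$Mz=\sum_jb_jMJe_j\qquad\text{for all }M\in\mathcal L_{1\times\nu}.$$
Let $z_{kj}\in V$ be the component of $z$ at the position of the block $e_ke_j^\top$. Taking $M$ supported at this position gives $Ez_{kj}=b_jEe_k$ for all $E\in\mathcal L$. Hence the map $e_k\mapsto z_{kj}$ and $b_j$ together form an element $a_j\in\mathcal E$. Now every $M\in\mathcal L_{1\times\nu}$ annihilates $z-\sum_ja_jJe_j$. Since $\mathcal L$ is reduced, this vector is zero. ∎

### 5.2 From invariant subspaces to low rank

**Proposition 5.2.** *If $\mathcal B$ is not closed under adjoints on $H_t$ for some rational $t\ge0$, then $\mathrm{ED}(\mathcal L,|\cdot|)$ is strongly NP-hard.*

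*Proof.* Put $H=H_t$. By Theorem 4.2, there is an encoding $(B,\kappa,c,\delta)$ of $(\Gamma,b)$ in $H^p$. Since $\kappa$ is the dimension of a submodule, $\kappa=nr_0$ for an integer $r_0$. Let $q=\dim H^p$, and identify $\mathbb R^q$ with $H^p$ by an orthonormal basis.

*The instance.* Write $A\in\mathcal L_{p\times\nu q}$ as $(A_1\ \cdots\ A_q)$ with $A_l\in\mathcal L_{p\times\nu}$. Define
$$Z(A)\colon\mathbb R^q\to H^p,\qquad e_l\mapsto A_lJ.$$
The linear map $A\mapsto Z(A)$ is a direct sum of copies of $\operatorname{ev}$. So $\|Z(A)\|\le|A|$, and it has a linear isometric right inverse $\iota$.

Choose polynomially bounded integers $\mu$ and $\lambda$ with
$$\mu^2\ge|c|+q\|B\|+1,\qquad\lambda\ge\|B\|+(\mu+1)^2.$$
Put $\Omega=(\lambda\,\mathrm{Id}-B)^{1/2}$ and $c_1=\operatorname{tr}(\Omega^2)-\lambda\kappa$. Every projection $P$ of rank $\kappa$ satisfies
$$\|(\mathrm{Id}-P)\Omega\|^2=c_1+\operatorname{tr}(BP).\tag{5.2}$$
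Let $\Delta_q$ be the block diagonal matrix with $q$ copies of $\Delta$. For a large $\tau$, set
$$U=\begin{pmatrix}\iota(\Omega)\\ \tau\Delta_q\end{pmatrix}\in\mathcal L_{(p+fq)\times\nu q},\qquad r=r_0+\operatorname{rank}\Delta_q.$$
We show that the optimal value is at most $c_1+c$ if some bisection has $\operatorname{cut}(I)\ge b$, and at least $c_1+c+\delta/2$ otherwise.

*From a bisection to a matrix.* Let $P$ be as in (E1), with image $\Lambda^n$. Obtain $M$ from $U$ by replacing $\iota(\Omega)$ with $A=\iota(P\Omega)$. The columns of each $A_lJ$ lie in the $\mathcal E$-module $\Lambda$. So $A$ maps $\ker\Delta_q=(V')^q$ into $\Lambda$, and $\operatorname{rank}M\le r$. By (5.2), $|M-U|^2\le c_1+c$.

*From a matrix to a bisection.* Let $M=\binom A{A'}$ have rank at most $r$ and satisfy $|M-U|^2<c_1+c+\delta/2$. Then $A$ and $A'-\tau\Delta_q$ have norm at most $\mathrm{poly}$, independently of $\tau$.

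A unit vector $x\in\ker M$ thus satisfies $\|\Delta_qx\|\le\mathrm{poly}/\tau$. As $\Delta$ is fixed, $x$ lies within $\mathrm{poly}/\tau$ of $(V')^q$. Moreover, $\dim\ker M\ge\dim(V')^q-r_0$. Projecting $\ker M$ to $(V')^q$ therefore gives a subspace of codimension at most $r_0$ on which $A$ has norm at most $\mathrm{poly}/\tau$. Consequently, there is a subspace $\Lambda\subset W^p$ of dimension $r_0$ with
$$\operatorname{dist}(Ax,\Lambda)\le\|x\|\cdot\mathrm{poly}/\tau\qquad\text{for all }x\in(V')^q.$$

Let $P$ be the projection of $H^p$ onto $\Lambda^n$, and put $Z=Z(A)$. By $\mathcal E$-linearity, each column of $\beta_i(A_lJ)$ equals $A_lx$ for some $x\in V'$ of bounded norm. Hence
$$\|(\mathrm{Id}-P)\beta_iZ\|\le\mathrm{poly}/\tau\qquad\text{for all }i,\tag{5.3}$$
including $\beta_1=\mathrm{Id}$. Split $\|Z-\Omega\|^2\le|M-U|^2$ along $P$ and $\mathrm{Id}-P$, and use (5.2) and (5.3). For large $\tau$, we obtain
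$$\operatorname{tr}(BP)+\|P(Z-\Omega)\|^2<c+\delta.\tag{5.4}$$

It remains to bound the defect. By (5.4), $\|P(Z-\Omega)\|\le\mu$. All singular values of $\Omega$ are at least $\mu+1$, so $\|Z^\top y\|\ge\|y\|$ for $y\in\Lambda^n$. Thus $PZR=P$ for some $R$ of operator norm at most $1$, and
$$(\mathrm{Id}-P)\beta_iP=(\mathrm{Id}-P)\beta_iZR-(\mathrm{Id}-P)\beta_i(\mathrm{Id}-P)ZR.$$
By (5.3), $\operatorname{def}(P)\le\mathrm{poly}/\tau$. Take $\tau$ to be a large fixed power of $N$. Then $\operatorname{def}(P)\le\delta$, and (E2) provides the bisection.

*Rounding.* The norm of $U$ and the inverse of the gap $\delta/2$ are polynomially bounded. The distance to a fixed set is $1$-Lipschitz, so we can round the coordinates of $U$ to a common polynomially bounded denominator and keep half of the gap. The feasible set is a cone. Multiplying by a polynomially bounded integer makes the coordinates integral and the gap larger than $3$. ∎

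### 5.3 Characterizing Eckart–Young pairs

**Proposition 5.3.** *If $\mathcal B$ is closed under adjoints on $H_t$ for every rational $t\ge0$, then $(\mathcal L,|\cdot|)$ is an Eckart–Young pair.*

*Proof.* The case $t=0$ shows that $\mathcal B$, and hence $\mathcal E\subset\operatorname{End}(W)$, is closed under ordinary transposition. The adjoint of $\beta^\top$ on $H_t$ is $(\mathrm{Id}+tQ)\beta(\mathrm{Id}+tQ)^{-1}$. Differentiating at $t=0$ gives
$$[Q,\beta]\in\mathcal B\qquad\text{for all }\beta\in\mathcal B.$$

Write $Q$ as an $n\times n$ matrix with blocks $Q_{jk}=\sum_iE_ie_je_k^\top E_i^\top\in\operatorname{End}(W)$. For $j\neq k$, let $\beta$ have $\mathrm{Id}$ in position $(j,k)$ and zeros elsewhere. The blocks of $[Q,\beta]$ in positions $(k,k)$ and $(j,k)$ are $Q_{kj}$ and $Q_{jj}-Q_{kk}$. So these lie in $\mathcal E$. Since $\sum_jQ_{jj}=\mathrm{Id}$ by (5.1), all blocks of $Q$ lie in $\mathcal E$.

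Let $\mathcal A$ be the commutant of $\mathcal E$ in $\operatorname{End}(W)$. It is closed under transposition, and $Q$ commutes with left multiplication by $\mathcal A$. The image of $Q$ is $\mathcal L$, and $(M,M')=\langle M,Q^+M'\rangle$ on $\mathcal L$. Therefore
$$\mathcal A\mathcal L\subset\mathcal L\qquad\text{and}\qquad(aM,M')=(M,a^\top M')\quad\text{for }a\in\mathcal A.\tag{5.5}$$

By Fact 2.4(1), $\mathcal E$ is spanned by a finite group $G$ that acts orthogonally on $W$. It acts linearly on $V$, and $\mathcal L\subset\operatorname{Hom}_G(V,W)$. Since $\mathcal L$ is reduced, the same irreducibles occur in $V$ and $W$. Fact 2.4(3) now gives $\mathcal L=\operatorname{Hom}_G(V,W)$.

After a base change of $V$, which preserves (5.5), the group is orthogonal on $V$ as well. Write $(M,M')=\langle\Psi M,M'\rangle$ with $\Psi$ positive definite on $\mathcal L$. By (5.5), $\Psi$ is $\mathcal A$-linear. So $\Psi M=M\Sigma$ for a unique $\Sigma\in\operatorname{End}_G(V)$. Uniqueness shows that $\Sigma$ is symmetric and has the same minimal polynomial as $\Psi$. Hence $\Sigma$ is positive definite and $|M|=\|M\Sigma^{1/2}\|$. ∎

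*Proof of Theorem 2.3.* The first assertion is in Proposition 3.1. If $(\mathcal L,|\cdot|)$ is not an Eckart–Young pair, then neither is its reduced part, by Lemma 2.5. Apply Propositions 5.3 and 5.2 to the reduced part. ∎

### 5.4 The squared-error loss

Varying the input data produces further inner products. For $v,v'\in V$ and $s\in\mathbb Q$, define a norm on $\mathcal L_{1\times2}$ by
$$|(M_1\ M_2)|^2_{s,v,v'}=\|M_1\|^2+\|M_2\|^2+s^2\|M_1v+M_2v'\|^2.$$

**Lemma 5.4.** *Let $\mathcal L$ be reduced. Suppose that $(\mathcal L,\|\cdot\|)$ is an Eckart–Young pair. Suppose that $(\mathcal L_{1\times2},|\cdot|_{s,v,v'})$ is one too, for all $s\in\mathbb Q$ and all $v,v'$ in a spanning set of $V$. Then $\mathcal L$ is equivariant.*

*Proof.* Let $\mathcal A=\{a\in\operatorname{End}(W)\mid a\mathcal L\subset\mathcal L\}$. The pattern $\mathcal L_{1\times2}$ has the same algebra $\mathcal A$.

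For any reduced Eckart–Young pair with $S\mathcal L=\operatorname{Hom}_G(V,W)$, this algebra equals $S^{-1}\operatorname{End}_G(W)S$, because the images of the matrices span $W$. Its action on the pattern is therefore closed under adjoints: the adjoint of $S^{-1}aS$ is $S^{-1}a^\top S$. Write $a^\dagger\in\mathcal A$ for the adjoint of $a\in\mathcal A$ on $(\mathcal L,\|\cdot\|)$.

Relative to the Frobenius inner product, $|\cdot|^2_{s,v,v'}$ is given by an operator $\mathrm{Id}+s^2\Phi$ on $\mathcal L\oplus\mathcal L$. Its off-diagonal block satisfies $\langle M,\Phi_{12}M'\rangle=\langle Mv,M'v'\rangle$. By hypothesis, conjugation by $\mathrm{Id}+s^2\Phi$ preserves $\mathcal A$. Differentiating in $s^2$ gives $[\Phi,\mathcal A]\subset\mathcal A$. Since $\mathcal A$ acts diagonally, $\Phi_{12}$ commutes with $\mathcal A$. Hence
$$\langle aMv,M'v'\rangle=\langle aM,\Phi_{12}M'\rangle=\langle M,\Phi_{12}a^\dagger M'\rangle=\langle Mv,a^\dagger M'v'\rangle.$$
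The vectors $Mv$ span $W$, so $a^\top=a^\dagger\in\mathcal A$.

Thus $\mathcal A$ is closed under transposition, and so is its commutant. By Fact 2.4(2), this commutant is the span of $S^{-1}GS$. By Fact 2.4(1), it is also spanned by a finite orthogonal group $G'$. The action of $G$ on $V$ factors through this span, since $\mathcal L$ is reduced. So $G'$ acts on $V$, and $\mathcal L=\operatorname{Hom}_{G'}(V,W)$. ∎

*Proof of Theorem 2.2.* The first assertion is in Proposition 3.1. Suppose that $\mathcal L$ is not equivariant. By Lemma 2.5, neither is $\mathcal L^\circ$. Apply Lemma 5.4 to $\mathcal L^\circ$, using the projections of the standard basis vectors as the spanning set. Together with Theorem 2.3, it shows that one of the problems
$$\mathrm{ED}(\mathcal L,\|\cdot\|),\qquad\mathrm{ED}(\mathcal L_{1\times2},|\cdot|_{s,e_j,e_k})$$
is strongly NP-hard. In the two cases, the norm is $\|MX_0\|$ with
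$$X_0=\mathrm{Id}\qquad\text{or}\qquad X_0=\begin{pmatrix}\mathrm{Id}&0&se_j\\0&\mathrm{Id}&se_k\end{pmatrix}.$$
So the distance problem is the instance of $\mathrm{SE}(\mathcal L)$ with $X=X_0\oplus\dots\oplus X_0$ and $Y=UX$. Clearing the denominator of $X$ does not change the value. We round and rescale $Y$ as in Proposition 5.2. ∎

### 5.5 Local minima and network design

**Corollary 5.5.** *Let $\mathcal L$ be a pattern that is not equivariant. For every even $N$, there are $p,q,r=O(N)$ and real data such that a compact sublevel set of the loss on $\mathcal L_{r,p\times q}$ splits into $\binom N{N/2}$ nonempty disjoint closed parts. Each part contains a local minimum.*

*Proof.* Run the reductions, without rounding, on the graph with no edges and $b=0$. Use the notation of Proposition 5.2 and the sublevel set $|M-U|^2\le c_1+c$. Every bisection $I$ gives a projection $\tilde P_I=\Pi_0+P_I$ satisfying (E1), and hence a point of this set with $Z=\tilde P_I\Omega$.

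Conversely, take any point of the set. By (4.5) and (4.6), for our small and large parameters, the associated projection $P$ is within $1/10$ of some $\tilde P_I$. By (5.3) and (5.4), $\|Z-P\Omega\|\le\mu+1$. Choose $\lambda$ so large that $(\mu+1)/\sqrt\lambda$ and $\|\Omega/\sqrt\lambda-\mathrm{Id}\|$ are at most $1/10$.

The continuous map $M\mapsto Z/\sqrt\lambda$ then sends the sublevel set into the union of the disjoint closed balls of radius $3/10$ around the $\tilde P_I$, and it meets each of them. The preimages of the balls are the required parts. A minimizer of the loss on one part is a local minimum on the variety. ∎

**Corollary 5.6.** *Let $\mathcal L\subset\mathbb R^{n\times n}$ contain the identity. If $\mathcal L$ is closed under products and transposition, then $\mathrm{SE}(\mathcal L)$ is tractable. Otherwise it is strongly NP-hard. If $\mathcal L$ is not a semisimple algebra, then $\mathrm{ED}(\mathcal L,|\cdot|)$ is strongly NP-hard for every inner product.*

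*Proof.* If $S\mathcal L=\operatorname{Hom}_G(V,W)$, then $S$ is an isomorphism of representations. Hence $\mathcal L=\operatorname{End}_G(V)$ is a semisimple algebra. If $S=\mathrm{Id}$, then $G$ is orthogonal on $V$, so $\mathcal L$ is closed under transposition. Conversely, an algebra closed under transposition is the commutant of a finite orthogonal group, by Fact 2.4. ∎

**Example 5.7.** Let $n\ge2$. The criterion decides the complexity of $\mathrm{SE}(\mathcal L)$ for common patterns.

| Pattern | Complexity |
|---|---|
| Cyclic convolution with filter length $n$ | tractable |
| Cyclic convolution with filter length $k$, where $1<k<n$ | strongly NP-hard |
| Zero-padded convolution (Toeplitz matrices) | strongly NP-hard |
| Causal convolution, or a triangular mask | strongly NP-hard |
| Polynomials of degree at most $k$ in a symmetric adjacency matrix | tractable if the matrix has at most $k+1$ distinct eigenvalues, otherwise strongly NP-hard |

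Weight sharing is often specified by a colouring of $[n]\times[n]$ in which the diagonal is a union of colour classes. The criterion then says exactly that the colouring is a coherent configuration.

The $2\times2$ Hankel pattern is the example in [KSS, Section 2.2] whose squared-error degree exceeds its Euclidean distance degree. Swapping its rows gives the Toeplitz pattern. So its multi-channel version $\left(\begin{smallmatrix}A&B\\B&C\end{smallmatrix}\right)$, with arbitrary $p\times q$ blocks, is hard for every inner product.

## 6 Conclusion and outlook

We classified all fixed linear patterns by the complexity of least squares under a rank constraint. Unless P = NP, the method of [KSS], extended to all finite groups, solves every case that any polynomial-time algorithm can solve. The group need not be known in advance, since it is recovered from the symmetry algebra of the pattern.

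Our reductions use a rank that grows with the number of channels, and their relative gap is inverse polynomial. They leave open which patterns are tractable for fixed rank, and which admit polynomial-time approximation schemes. We also imposed the pattern on the end-to-end map. A classification of architectures that prescribe a separate pattern for each layer is a natural next problem.
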